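# How Close Are Randomly Initialized Bias-Free ReLU Networks to Linear Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saxe and Latham showed that, on symmetric data, a two-layer bias-free (leaky) ReLU network has the learning dynamics of a linear network. Their theorem requires initial weights that are exactly rank-one and exactly balanced between positive and negative neurons. We replace this requirement by ordinary Gaussian initialization at finite width $H$. For square loss, and for logistic loss with overlapping classes, the weights and outputs of the two networks stay polynomially close in $H$ for all time, however small the initialization is. On generic datasets the relative error is $O(H^{-1/2})$, and we prove a matching lower bound. For square loss on such datasets, the largest output difference is of order $(1+w_{\rm init}^2)/\sqrt H$ at every initialization scale $w_{\rm init}$. For logistic loss on separable data, the relative output error tends to zero uniformly in time. The proofs use a Łojasiewicz inequality whose constants do not depend on the width.

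## 1 Introduction

Linear networks are much better understood than ReLU networks, so it is useful to know when the two learn in the same way. Zhang et al. (2025, Theorem 8) identified one such case. If the input distribution is even and the target is odd, a two-layer bias-free (leaky) ReLU network follows a linear network, up to a rescaling of time and weights.

That theorem assumes that the initial layers are rank-one and aligned, and that the positive and negative second-layer weights have equal norms. A Gaussian initialization has these properties with probability zero. Zhang et al. motivate them by vanishing initialization and infinite width, and their simulations suggest that the equivalence survives random and even large initialization.

Three difficulties stand in the way of a proof. The gradient is discontinuous. The time spent near the origin diverges as the initialization shrinks. Finally, the network ends near a minimum at which its tangent kernel degenerates, so a small loss does not obviously stop the weights from drifting.

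We overcome these difficulties and determine the size of the error. Our contributions are as follows:

- Section 3.1 proves that the weights and outputs of the two networks are close for all time, uniformly over bounded initialization scales. The rate is $H^{-1/2}$ on generic datasets, and this is optimal.
- Section 3.2 treats arbitrarily large initialization under square loss. The outputs agree asymptotically exactly when $w_{\rm init}=o(H^{1/4})$.
- Section 3.3 treats logistic loss on separable data, where the weights diverge.

### 1.1 Related Work

Hajjar & Chizat (2022) proved that an infinitely wide bias-free ReLU network with spherical inputs and an odd target reduces to a linear network and converges exponentially. Their argument uses an exact symmetry of the distribution of neurons, which a finite sample lacks. Theorems 5 and 6 measure the effect of losing it.

Lyu et al. (2021) proved that leaky ReLU networks with small initialization converge to the max-margin linear classifier on symmetric separable data. Boursier & Flammarion (2025) obtained a nearly least-squares solution for a noisy linear teacher and nearly white inputs with a margin. For Gaussian inputs and a linear teacher, Tinaz et al. (2026) proved convergence with two neurons. Tsikouras et al. (2026) proved alignment and approximate fitting in finite time at every width from small initialization. These works allow narrow networks, and the last three allow samples that are not exactly symmetric. Our results allow arbitrary odd targets and covariances, need no small initialization, and compare the whole trajectory with that of a linear network.

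Glasgow & Bruna (2026) proved uniform-in-time bounds, down to order $H^{-1/2}$, between the outputs of a finite network and its mean-field limit. Their hypotheses involve three derivatives of the activation. Their constants are exponential in the time integral of the square root of the excess loss, which here would be a power of $1/w_{\rm init}$. Wang & Yang (2026) treated smooth bounded features and showed that the uniform rate can be logarithmic in general. Our bounds cover the ReLU, control the weights as well as the outputs, and do not deteriorate as $w_{\rm init}\to0$.

Several of our tools are borrowed. Coupling to independent mean-field neurons is standard (Sznitman, 1991; Mei et al., 2018). Appendix B.4 uses the sign of the interaction term and separates the limiting sampling error from its decaying part, as do Glasgow & Bruna (2026); see also Chen et al. (2020). Łojasiewicz inequalities are known for ReLU networks of a fixed size (e.g., Eberle et al., 2021), whereas we need one that is uniform in the width. The margin monotonicity in Appendix C is due to Lyu & Li (2020).

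## 2 Preliminaries

**Notations.** The dataset is $\{(x_\mu,y_\mu)\}_{\mu=1}^P\subset\mathbb R^D\times\mathbb R$, and $\langle\cdot\rangle$ is the average over it. We write $\Sigma=\langle xx^\top\rangle$ and $\beta=\langle yx\rangle$. Functions on the dataset carry the inner product $\langle u,u'\rangle=\langle uu'\rangle$ and its norm. Vectors and collections of weights carry the Euclidean norm, and linear maps the operator norm. $\Pi_U$ is the orthogonal projection onto $U$.

### 2.1 Two-Layer Bias-Free (Leaky) ReLU and Linear Networks

The network is
$$f(x;W)=W_2\,\sigma(W_1x),\qquad \sigma(z)=\max(z,\alpha z),\quad \alpha\in[0,1],$$
with $W_1\in\mathbb R^{H\times D}$ and $W_2\in\mathbb R^{1\times H}$. The case $\alpha=1$ is the linear network, whose weights we call $W^{\rm lin}$.

Both networks are trained by gradient flow, with unit time constant, on $\mathcal L=\langle\ell(y,f)\rangle$. We consider square loss $\ell=(y-f)^2/2$ and logistic loss $\ell=\ln(1+e^{-yf})$ with $y=\pm1$.

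At a kink, $\sigma'$ may take any value in $[\alpha,1]$, provided that the values used for $x$ and $-x$ sum to $1+\alpha$. This includes every Clarke subgradient flow, because $\mathcal L$ is a smooth function of the weights and of the absolute values of the preactivations. Solutions are absolutely continuous and need not be unique. Our statements hold for all of them.

### 2.2 Rescaling

We use the rescaling of Zhang et al. and put
$$\theta(t)=\sqrt{\tfrac{1+\alpha}2}\;W\!\left(\tfrac{2t}{1+\alpha}\right),\qquad \kappa=\frac{1-\alpha}{1+\alpha}.$$
Write $\theta_h=(w_h,a_h)\in\mathbb R^D\times\mathbb R$ for the neurons. Then $\theta(t)$ is a gradient flow for the network
$$f_\theta(x)=\sum_{h=1}^H a_h\,\varsigma(w_h^\top x),\qquad \varsigma(z)=z+\kappa|z|,\tag{1}$$
and $f_{\theta(t)}$ is the output of the original network at time $2t/(1+\alpha)$. The linear network is the case $\kappa=0$.

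We measure the distance between the two networks by
$$E_W=\sup_{t\ge0}\frac{\|\theta(t)-W^{\rm lin}(t)\|}{\|W^{\rm lin}(t)\|},\qquad 
E_f=\sup_{t\ge0}\sup_{\|x\|\le1}\frac{|f_{\theta(t)}(x)-f^{\rm lin}_t(x)|}{\|W^{\rm lin}(t)\|^2}.$$
The first ratio is the error plotted in Figure 3b of Zhang et al. The second includes inputs outside the training set.

## 3 Learning Dynamics in Two-Layer Bias-Free ReLU Networks

### 3.1 Symmetric Datasets

**Condition 1.** The samples come in pairs $(x,y)$, $(-x,-y)$ with $x\ne0$. The matrix $\Sigma$ is invertible and $\beta\neq0$.

**Remark 2.** If $\Sigma$ is singular, one can restrict to the span of the inputs, since the other components of the weights never move. Let $R(v)=\langle\ell(y,v^\top x)\rangle$ be the loss of a linear predictor. For square loss, $R$ has the unique minimizer $v^*=\Sigma^{-1}\beta$. For logistic loss, it has a unique minimizer $v^*$ when the classes overlap, meaning that no $v\ne0$ satisfies $y_\mu v^\top x_\mu\ge0$ for all $\mu$. In both cases $v^*\neq0$.

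**Assumption 3.** The two networks start from $\theta(0)=W^{\rm lin}(0)$. The entries are independent, with law $\mathcal N(0,w_{\rm init}^2/H)$ in the first layer and $\mathcal N(0,\nu^2w_{\rm init}^2/H)$ in the second, where $\nu>0$ is fixed.

We abbreviate $\varepsilon=w_{\rm init}$ and fix any $w_{\max}>0$. Positive constants $c,C$ may change from line to line. They may depend on the dataset, the loss, $\alpha$, $\nu$, $w_{\max}$ and a failure probability $\delta$. **They never depend on $H$, $t$ or $\varepsilon$.** The same applies to $O(\cdot)$ and $\asymp$.

We will compare both networks with a reference built from one linear neuron $(p,q)\in\mathbb R^D\times\mathbb R$. With $v=qp$ and $b=-\nabla R(v)$, let
$$\dot p=qb,\qquad \dot q=p^\top b,\qquad p(0)=0,\quad q(0)=\varepsilon\sqrt{1+\nu^2}.\tag{2}$$
Let $\Phi(t,t')$ be the propagator of the linear system with matrix $M(b(t))$, where
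$$M(b)=\begin{bmatrix}0&b\\ b^\top&0\end{bmatrix}.$$
The reference neurons are $\bar\theta_h(t)=\Phi(t,0)\theta_h(0)$.

**Lemma 4.** *We have $q^2=\|p\|^2+(1+\nu^2)\varepsilon^2$. The neurons $\bar\theta_h(t)$ are independent centered Gaussians with covariance $S(t)/H$, where*
$$S=\begin{bmatrix}\varepsilon^2I+pp^\top&qp\\ qp^\top&\|p\|^2+\nu^2\varepsilon^2\end{bmatrix}.\tag{3}$$

*Proof.* The first claim is the usual conservation law (Du et al., 2018) and follows by differentiation. Let $\Gamma_0=\operatorname{diag}(I,-1)$ and $n=(p,q)$. Since $M\Gamma_0+\Gamma_0M=0$, we have $\Phi\Gamma_0\Phi^\top=\Gamma_0$. Also $n(t)=\Phi(t,0)n(0)$ and $S(0)=\varepsilon^2\Gamma_0+n(0)n(0)^\top$. Hence $S(t)=\varepsilon^2\Gamma_0+n(t)n(t)^\top$, which is (3). ∎

**Theorem 5.** *Suppose that Condition 1 and Assumption 3 hold and that $R$ has a minimizer $v^*$. There is $\gamma>0$ such that the following holds for every $\delta\in(0,1)$, every $H\ge C$ and every $w_{\rm init}\in(0,w_{\max}]$, with probability at least $1-\delta$.*

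1. *We have $E_W+E_f\le CH^{-\gamma}$. The weights of both networks have norm at most $C$ at all times. They converge to global minima, at which the output equals $v^{*\top}x$ on the training inputs.*
2. *We have*
$$E_W+E_f\le \frac{C}{\sqrt H}$$
*in each of the following cases:*
   - *(i) $v^{*\top}x_\mu\ne0$ for every $\mu$;*
   - *(ii) $w_{\rm init}\ge w_{\min}>0$, in which case the constants also depend on $w_{\min}$.*

For square loss and any given inputs, case (i) holds for Lebesgue-almost every choice of odd labels. Case (ii) places no further restriction on the data.

The proof is in Appendices B.1–B.5. By symmetry, an odd residual exerts exactly the same force on a ReLU neuron as on a linear one. The two dynamics therefore differ only by a term that is cubic in the weights, and the long stay near the origin costs only a constant factor. After the escape, a fixed correction to the reference absorbs the sampling error. Lemma 11 then bounds the remaining motion independently of the width.

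The rate cannot be improved, even by taking the initialization to zero.

**Theorem 6.** *In the setting of Theorem 5, let $\alpha<1$. With probability at least $1-\delta$,*
$$E_W\ge\frac c{\sqrt H},\qquad \sup_{t\ge0}\max_\mu|f_{\theta(t)}(x_\mu)-f^{\rm lin}_t(x_\mu)|\ge \frac c{\sqrt H}.$$
*In particular, $E_W\asymp E_f\asymp H^{-1/2}$ in cases (i) and (ii).*

The proof is in Appendix B.6. The proof of Theorem 5 also gives a deterministic time course, through (14) below.

**Corollary 7.** *In the setting of Theorem 5, with probability at least $1-\delta$, for all $t$ and $x$,*
$$|f_{\theta(t)}(x)-q(t)\,p(t)^\top x|\le CH^{-\gamma}q(t)^2\|x\|.$$
*In cases (i) and (ii) one can take $\gamma=1/2$.*

For square loss and white inputs, the one-neuron system (2) has a closed-form solution (Kunin et al., 2024).

### 3.2 Large Initialization

For square loss the upper limit $w_{\max}$ can be removed.

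**Corollary 8.** *Consider square loss and $\alpha<1$ under Condition 1 and Assumption 3. Let $H\ge C$, and let $w_{\rm init}\in(0,\infty)$ be such that (i) or (ii) holds. With probability at least $1-\delta$, we have $E_W+E_f\le C/\sqrt H$ and*
$$\sup_{t\ge0}\sup_{\|x\|\le1}|f_{\theta(t)}(x)-f_t^{\rm lin}(x)|\asymp\frac{1+w_{\rm init}^2}{\sqrt H}.$$

As $H\to\infty$, the output difference therefore vanishes in probability if and only if $w_{\rm init}=o(H^{1/4})$. At this threshold the random initial output becomes of order one. The proof is in Appendix B.7.

### 3.3 Linearly Separable Datasets

Under logistic loss on separable data, $R$ has no minimizer and the weights diverge. The outputs still agree to leading order.

**Theorem 9.** *Consider logistic loss under Condition 1 and Assumption 3. Suppose that some $v$ satisfies $y_\mu v^\top x_\mu>0$ for all $\mu$. For every $\delta\in(0,1)$, every $H\ge C$ and every $w_{\rm init}\in(0,w_{\max}]$, we have $E_f\le\delta$ with probability at least $1-\delta$.*

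The proof is in Appendix C.

## 4 Discussion

### 4.1 Implication of Finite Width

The equivalence comes from width. It does not need small initialization or low rank, and indeed the weights described by (3) have full rank. What matters is that a random network is nearly invariant under $\theta_h\mapsto-\theta_h$. This invariance fails by $H^{-1/2}$, and in cases (i) and (ii) training amplifies the failure by at most a constant.

### 4.2 Limitations

If a training input is exactly orthogonal to $v^*$, we obtain only some exponent $\gamma>0$ uniformly as $w_{\rm init}\to0$. On separable data we prove neither a rate nor a bound on the weights. Logistic loss on data separable only with zero margin is not covered. The constants may depend badly on the geometry of the dataset. We treat only gradient flow and two layers.

## A Useful Lemmas

Throughout, $\kappa\in[0,1]$ is arbitrary, so every estimate also applies to the linear network. We write $\eta=H^{-1/2}$ and take $H$ large. We intersect a bounded number of events of probability at least $1-\delta$, and rescale $\delta$ without comment.

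### A.1 Jacobians and Activation Patterns

A *Jacobian at $\theta$* is a linear map from weights $\zeta=(\zeta_h^w,\zeta_h^a)_h$ to functions on the dataset, of the form
$$(J\zeta)(x)=\sum_h\left[\zeta_h^a\,\varsigma(w_h^\top x)+a_h(1+\kappa s_h(x))\,x^\top\zeta_h^w\right].$$
Here $s_h(x)\in[-1,1]$ is odd in $x$ and equals $\operatorname{sign}(w_h^\top x)$ when $w_h^\top x\ne0$. The flow is $\dot\theta=-J^\top r$ for some Jacobian $J$, where $r=\partial_f\ell(y,f_\theta)$. Directly from the definitions,
$$\|J\|\le C\|\theta\|,\qquad J\theta=2f_\theta,\qquad |f_\theta(x)-f_{\theta'}(x)|\le C(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|\|x\|.\tag{4}$$
These also hold for any subset of the neurons.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. So along any absolutely continuous curve, $\frac d{dt}f_\theta=J\dot\theta$ almost everywhere, whichever Jacobian is chosen. In particular, $\dot{\mathcal L}=-\|\dot\theta\|^2$ along the flow.

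Call a function on the dataset odd if it takes opposite values on paired samples. For odd $u$, the averages $\langle u\,|w_h^\top x|\rangle$ and $\langle u\,s_h(x)x\rangle$ vanish. Hence
$$(J^\top u)_h=M(\langle ux\rangle)\,\theta_h.\tag{5}$$
This is the cancellation used by Lyu et al. (2021) and Zhang et al. (2025). Since $0\le\partial_f^2\ell\le1$, the residuals $r,r'$ of any two outputs $f,f'$ satisfy
$$\|r-r'\|^2\le\langle r-r',f-f'\rangle,\qquad \|r-r'\|\le\|f-f'\|.\tag{6}$$

A *cell* $K$ is a nonempty set consisting of all $w\in\mathbb R^D$ with a given sign vector $s_K=(\operatorname{sign}w^\top x_\mu)_\mu\in\{-1,0,1\}^P$. Open cells are *chambers*. Define the spaces of functions on the dataset
$$V_K=\{x\mapsto(1+\kappa s_K(x))\,w^\top x:\ w\in\operatorname{span}K\},\qquad F=\sum_KV_K.$$
A neuron with $w_h\in K$ has its output in $V_K$, so $f_\theta\in F$. Each $V_K$ lies in the space of an adjacent chamber, so the chambers alone span $F$. For any chamber $K$, the space $V_K+V_{-K}$ contains all linear functions.

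If $w_h\in K$, the restriction of $J$ to $\zeta_h^w\in\operatorname{span}K$ is $a_h$ times a fixed surjection onto $V_K$. Therefore
$$\|J^\top u\|^2\ge c\Big(\sum_{h:\,w_h\in K}a_h^2\Big)\|\Pi_{V_K}u\|^2.\tag{7}$$
There are finitely many cells, so $\|\Pi_Uu\|\le C\sum_{K\in\mathcal K}\|\Pi_{V_K}u\|$ whenever $U=\sum_{K\in\mathcal K}V_K$.

Now suppose that $v^*$ exists. Let $f^*(x)=v^{*\top}x$, let $r^*$ be its residual, and put $\mathcal E=\mathcal L-R(v^*)$. The residual $r^*$ is odd and orthogonal to linear functions. Each element of $F$ is a linear function plus an even one, so $r^*\perp F$. Convexity of $\ell$ gives $\mathcal E\ge0$ for all weights. On a set $\|\theta\|\le C$ the outputs are bounded, and strong convexity gives
$$\langle r,f_\theta-f^*\rangle\ge c\|f_\theta-f^*\|^2,\qquad \mathcal E\asymp\|f_\theta-f^*\|^2.\tag{8}$$

Finally, let $k>0$ and $\vartheta\in(0,1)$. Differentiating $\mathcal E^\vartheta$ along the flow shows that
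$$\|\dot\theta\|\ge k\,\mathcal E^{1-\vartheta}\ \text{ on }[t_0,t_1]\quad\Longrightarrow\quad\int_{t_0}^{t_1}\|\dot\theta\|\,dt\le\frac{\mathcal E(t_0)^\vartheta}{k\vartheta}.\tag{9}$$
If $\mathcal E$ reaches zero, the flow stops.

### A.2 The Reference Trajectory

**Lemma 10.** *There is a deterministic time $T=T(\varepsilon)\ge0$ such that $q(t)\ge c$ for $t\ge T$, and $\int_0^tq^2\le Cq(t)^2$ for $t\le T$. For $0\le t'\le t\le T$,*
$$q(t)\le C,\qquad \|\Phi(t,t')\|\le C\,q(t)/q(t').\tag{10}$$
*If $v^*$ exists, then $v(t)\to v^*$, $\|b(t)\|\le Ce^{-c(t-T)}$ for $t\ge T$, and (10) holds for all $t'\le t$. For logistic loss, whether or not $v^*$ exists, (10) holds on $[0,T+\tau]$ with constants depending on $\tau$.*

*Proof.* Let $b_0=-\nabla R(0)$, which is $\beta$ or $\beta/2$. Let $s=\|b_0\|$, $q_0=q(0)$ and $n=(p,q)$. Note that
$$\dot R=-q^2\|b\|^2-(p^\top b)^2,\qquad \|\Phi(t,t')\|\le\exp\int_{t'}^t\|b\|.\tag{11}$$
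Fix a small constant $\rho_0$. If $q_0\ge\rho_0/2$, take $T=0$ and use $q\ge q_0$.

Otherwise put $k(t)=q_0e^{st}$ and define $T$ by $k(T)=\rho_0$. While $t\le T$ and $\|n\|\le2k$, we have $\|b-b_0\|\le Ck^2$, whose integral is at most $C\rho_0^2$. Hence $\|\Phi(t,t')\|\le e^{C\rho_0^2}e^{s(t-t')}$. For small $\rho_0$, this keeps $\|n\|<2k$ on all of $[0,T]$. Variation of constants gives
$$n(t)=q_0\left(\tfrac{b_0}{s}\sinh st,\ \cosh st\right)+O(\rho_0^2k(t)).$$
So $q\asymp k$ on $[0,T]$, which proves the claims on that interval.

Since $e^{sT}>2$, the same formula gives $b_0^\top v(T)\ge s\rho_0^2/5$ and $\|v(T)\|\le2\rho_0^2$. Thus $R(v(t))\le R(0)-s\rho_0^2/6$ at $t=T$, and hence for all $t\ge T$. By convexity, $R(v)\ge R(0)-s\|v\|$. Therefore $q^2\ge\|v\|\ge\rho_0^2/6$ for $t\ge T$.

If $v^*$ exists, the set $\{R\le R(0)\}$ is compact and convex, and $R$ is strongly convex on it. The identity $q^2(q^2-q_0^2)=\|v\|^2$ then bounds $q$. For $t\ge T$, (11) gives $\dot R\le-c(R-R(v^*))$, so $b$ decays exponentially. The second part of (11) now extends (10) to all times. The last claim follows from (11) because $b$ is bounded for logistic loss. ∎

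### A.3 A Łojasiewicz Inequality Independent of the Width

**Lemma 11.** *Suppose that $v^*$ exists. Let $N$ be the number of cells and $\omega=1/(N+1)$. Fix $B>1$, on which the constants may depend. For every width, every $\theta$ with $\|\theta\|\le B$ and $\|f_\theta-f^*\|\le c$, and every Jacobian at $\theta$,*
$$\|J^\top r\|\ge c\,\|f_\theta-f^*\|^{2-\omega}.$$
*If a solution has $\|\theta(t_0)\|\le B-1$ and $\|f_{\theta(t_0)}-f^*\|\le c$, then it converges to a global minimum. Its length after $t_0$ is at most $C\|f_{\theta(t_0)}-f^*\|^\omega$.*

*Proof.* Let $E=\|f_\theta-f^*\|\in(0,1)$ and $A_K=(\sum_{w_h\in K}a_h^2)^{1/2}$. One of the $N+1$ intervals $(E^{(j+1)\omega},E^{j\omega}]$, $0\le j\le N$, contains no $A_K$. Let $\lambda$ be its right endpoint, so that $\lambda\le1$ and $E/\lambda\le E^\omega$.

Call $K$ large if $A_K>\lambda$. Every other cell has $A_K\le\lambda E^\omega$. Split $f_\theta=f_{\rm large}+f_{\rm small}$ accordingly. The function $f_{\rm small}$ is the image under $J$ of the vector of second-layer weights in the small cells. Hence
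$$\|f_{\rm small}\|\le C\lambda E^\omega,\qquad |\langle r,f_{\rm small}\rangle|\le C\lambda E^\omega\|J^\top r\|.$$

Let $U$ be the sum of $V_K$ over the large cells. Then $f_{\rm large}\in U$, so $\operatorname{dist}(f^*,U)\le E+CE^\omega$. There are only finitely many possible spaces $U$, regardless of $H$. For $E\le c$ it follows that $f^*\in U$.

By (7), $\|\Pi_Ur\|\le C\|J^\top r\|/\lambda$. Using (8),
$$\begin{aligned}cE^2&\le\langle\Pi_Ur,f_{\rm large}-f^*\rangle+\langle r,f_{\rm small}\rangle\\&\le C\|J^\top r\|\left(\frac{E+\lambda E^\omega}{\lambda}+\lambda E^\omega\right)\le C\|J^\top r\|E^\omega.\end{aligned}$$

For the last statement, apply (9) with $\vartheta=\omega/2$ until the solution leaves the ball $\|\theta\|\le B$. The resulting length is less than $1$, so it never leaves. The solution therefore converges. Its limit has $\mathcal E=0$, since otherwise its speed would stay bounded below. ∎

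## B Two-Layer Networks on Symmetric Datasets

### B.1 Learning Dynamics: Early Phase

Write $\theta_h(0)=\eta\,S(0)^{1/2}z_h$ with $z_h$ standard Gaussian, and define
$$\Xi=\sup_{\|u\|,\|u'\|\le1,\ \kappa\in[0,1]}\left|\frac1H\sum_h(u^\top z_h)\,\varsigma(u'^\top z_h)-u^\top u'\right|.$$
Each summand has mean $u^\top u'$. It is bounded by $C\|z_h\|^2$, and is Lipschitz in the finite-dimensional parameter with constant $C\|z_h\|^2$. For such a class, the expected supremum of the centered empirical mean is $O(H^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). We work on the event $\Xi\le C\eta\le1/2$.

Taking $\kappa=0$ shows that $H^{-1}\sum_hz_hz_h^\top$ is within $\Xi$ of the identity. By Lemma 4,
$$\|\bar\theta\|^2=(1+O(\Xi))\operatorname{Tr}S\asymp q^2,\qquad |f_{\bar\theta}(x)-v^\top x|\le C\,\Xi\, q^2\|x\|.\tag{12}$$

Put $\Delta=\theta-\bar\theta$ and $\bar f(x)=v^\top x$, and let $\bar r$ be the residual of $\bar f$. This residual is odd and $\langle\bar rx\rangle=-b$. By (5), with $M$ acting on each neuron,
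$$\dot\Delta=M(b)\Delta-J^\top(r-\bar r),\qquad\Delta(0)=0.\tag{13}$$
Let $Y=\|\Delta\|/q$. Whenever $Y\le1$, (4) and (12) give
$$|f_\theta(x)-v^\top x|\le Cq^2(Y+\Xi)\|x\|.\tag{14}$$
The reference is the same for both networks. So the error bounds in Theorem 5 and Corollary 7 follow from the corresponding bounds on $\sup_tY(t)$, applied once with the given $\kappa$ and once with $\kappa=0$.

While $Y\le1$, (4), (6) and (14) give $\|J^\top(r-\bar r)\|\le Cq^3(Y+\Xi)$. Variation of constants in (13), together with (10), gives $Y(t)\le C\int_0^tq^2(Y+\Xi)$. By Grönwall's inequality,
$$Y(t)\le\Xi\left[\exp\left(C\int_0^tq^2\right)-1\right].\tag{15}$$
In particular,
$$\|\Delta(t)\|\le C\eta\,q(t)^3\qquad(t\le T).\tag{16}$$

### B.2 Learning Dynamics: Arbitrary Symmetric Datasets

*Proof of Theorem 5, part 1.* By Lemma 10, $\bar\theta(t)$ has a limit $\theta^\infty$, and
$$\|\bar\theta_h(t)-\theta_h^\infty\|\le C\eta\|z_h\|e^{-c(t-T)}\qquad(t\ge T).\tag{17}$$
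By (12), $\|f_{\theta^\infty}-f^*\|\le C\eta$. By (15), $Y(t)\le C\eta e^{C_1(t-T)}$ for $t\ge T$, as long as $Y\le 1$. The rates $c$ and $C_1$ do not depend on $\delta$.

Let $t_0=T+\ln(1/\eta)/(2C_1)$ and $\gamma_0=\min\{1/2,\,c/(2C_1)\}$. Then $Y\le C\eta^{1/2}$ on $[0,t_0]$, and $\|\bar\theta(t)-\theta^\infty\|\le C\eta^{\gamma_0}$ for $t\ge t_0$. Hence $\|f_{\theta(t_0)}-f^*\|\le C\eta^{\gamma_0}$.

By Lemma 11, $\theta$ converges to a global minimum and moves by at most $C\eta^{\gamma_0\omega}$ after $t_0$. Since $q\asymp1$ after $T$, we get $\sup_tY\le CH^{-\gamma}$ with $\gamma=\gamma_0\omega/2$. ∎

### B.3 Geometry Near the Limit

We turn to part 2. In case (i), let $K_+$ be the chamber containing $v^*$, let $K_-=-K_+$, and set $V=V_{K_+}+V_{K_-}$. In case (ii), set $V=F$. In both cases $f^*\in V\subset F$. Put
$$Q=\Pi_F-\Pi_V,\qquad m=\varepsilon^{3/2},\qquad d=\|\theta-\theta^\infty\|,\qquad d_h=\|\theta_h-\theta_h^\infty\|.$$

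In case (i), let $\mathcal N=\mathbb R^D\setminus(K_+\cup K_-)$. Call a neuron *aligned* if $\operatorname{dist}(w_h,\mathcal N)>c_1\|\theta_h\|$, for a constant $c_1$ chosen below.

Almost surely every $w_h^\infty$ lies in a chamber, so the Jacobian $J_\infty$ at $\theta^\infty$ is unique.

**Lemma 12.** *With probability at least $1-\delta$, the following hold for all $\theta$, all Jacobians $J$ at $\theta$, and all $u$.*

- *(a) $\|J-J_\infty\|\le C(d+d^{1/5})$.*
- *(b) If $d\le c$, then $\|J^\top u\|\ge c\|\Pi_Vu\|$. If $m\ge\eta$ and $d\le cm$, then $\|J^\top u\|\ge cm\|\Pi_Fu\|$.*
- *(c) In case (i), the neurons of $\theta$ that are not aligned have total Euclidean norm at most $C(m+d)$.*
- *(d) $\|Qf_\theta\|\le C(m+d)(\eta+d)$.*

*Proof.* Here $p,q$ denote the limiting values, and $(w,a)$ has the law of $\sqrt H\,\theta_h^\infty$. By (3), $w\sim\mathcal N(0,\varepsilon^2I+pp^\top)$ and
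$$a=\frac{q\,p^\top w}{\varepsilon^2+\|p\|^2}+\xi,\qquad \xi\sim\mathcal N\!\left(0,\frac{\nu^2\varepsilon^4}{\varepsilon^2+\|p\|^2}\right),\tag{18}$$
with $\xi$ independent of $w$.

In case (i) we use $p=v^*/q$ and $\|p\|\asymp1$. Let $w^\parallel$ be the coordinate of $w$ along $v^*$, and let $w^\perp$ be the orthogonal component. They are independent, $\operatorname{Var}w^\parallel\asymp1$, and the coordinates of $w^\perp$ have variance $\varepsilon^2$.

(a) Let $I_\mu$ be the set of $h$ for which $s_h(x_\mu)\ne\operatorname{sign}(x_\mu^\top w_h^\infty)$. Then
$$\|J-J_\infty\|\le Cd+C\max_\mu\Big(\sum_{h\in I_\mu}(a_h^\infty)^2\Big)^{1/2}.$$
For $h\in I_\mu$ we have $|x_\mu^\top w_h^\infty|\le Cd_h$. By Hölder's inequality,
$$\sum_{h\in I_\mu}(a_h^\infty)^2\le C\sum_h\frac{(a_h^\infty)^2\,d_h^{2/5}}{|x_\mu^\top w_h^\infty|^{2/5}}\le Cd^{2/5}\left(\sum_h\frac{|a_h^\infty|^{5/2}}{|x_\mu^\top w_h^\infty|^{1/2}}\right)^{4/5}.$$
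The last sum has expectation $\mathbb E\big[|a|^{5/2}|x_\mu^\top w|^{-1/2}\big]$. In both cases (i) and (ii), $\operatorname{Var}(x_\mu^\top w)\ge c$, so another use of Hölder's inequality bounds this expectation by $C$. Markov's inequality proves (a).

(b) Fix a chamber $K$. Suppose that, with probability at least $\pi_0$, both $\operatorname{dist}(w,K^c)\ge\lambda$ and $|a|\ge\lambda$. If $\pi_0H\ge C$, Chebyshev's inequality gives at least $\pi_0H/2$ such neurons with probability $1-\delta$. At most $4d^2H/\lambda^2$ of them have $d_h\ge\lambda\eta/2$. The others lie in $K$ at $\theta$, and so
$$\sum_{h:\,w_h\in K}a_h^2\ge\pi_0\lambda^2/8-d^2.\tag{19}$$

Fix a closed ball $B_K\subset K$, chosen in case (i) to avoid the hyperplane orthogonal to $v^*$. The density of $w$ on $\varepsilon B_K$ is at least $c\varepsilon^{-(D-1)}$, so $\mathbb P(w\in\varepsilon B_K)\ge c\varepsilon$. Given such a $w$, we have $|a|\ge c\varepsilon$ with probability at least $1/4$. This follows from the first term of (18) in case (i), and from $\xi$ in case (ii).

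We may thus take $\pi_0\asymp\lambda\asymp\varepsilon$. If $m\ge\eta$, then $\varepsilon H\ge H^{2/3}$, so (19) applies. Together with (7), it proves the second claim.

In case (ii), $m\ge c$ and the first claim follows from the second. In case (i), the events $\{\pm w^\parallel\in[1,2],\ \|w^\perp\|\le c\}$ and (18) show that we may take $\pi_0\asymp\lambda\asymp1$ for $K_\pm$. This proves the first claim.

(c) Let $Z=\|w^\perp\|+|\xi|$, which is independent of $w^\parallel$. By (18), $\|(w,a)\|\le C(|w^\parallel|+Z)$. The set $K_+$ is an open cone containing $v^*$. So there are $c_1,c_2>0$ such that
$$Z<c_2|w^\parallel|\quad\Longrightarrow\quad\operatorname{dist}(w,\mathcal N)>2c_1\|(w,a)\|.$$
Call a neuron of $\theta^\infty$ *exceptional* if the conclusion fails. Since $w^\parallel$ has a bounded density, for $k=2,4$ we have
$$\mathbb E\big[\|(w,a)\|^k\,\mathbf 1_{\rm exceptional}\big]\le C\,\mathbb E\big[Z^k\,\mathbf 1\{|w^\parallel|\le Z/c_2\}\big]\le C\,\mathbb EZ^{k+1}\le C\varepsilon^{k+1}.\tag{20}$$
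By the case $k=2$ and Markov's inequality, the exceptional neurons have total norm at most $Cm$ at $\theta^\infty$.

If neuron $h$ is not exceptional but fails to be aligned at $\theta$, then
$$2c_1\|\theta_h^\infty\|-d_h\le c_1(\|\theta_h^\infty\|+d_h).$$
Thus $\|\theta_h\|\le Cd_h$, and (c) follows.

(d) In case (ii), $Q=0$. In case (i), $Qf_{\theta^\infty}$ is a sum of independent terms with mean $Qf^*/H=0$. Only exceptional neurons contribute to it. By (20) with $k=4$,
$$\mathbb E\|Qf_{\theta^\infty}\|^2\le C\varepsilon^5/H\le Cm^2\eta^2.$$
So $\|Qf_{\theta^\infty}\|\le Cm\eta$ with probability $1-\delta$.

The block of $J$ belonging to an aligned neuron has its range in $V$. By (c), $\|QJ\|\le C(m+d)$ along the segment from $\theta^\infty$ to $\theta$. Integrating along this segment proves (d). ∎

### B.4 Learning Dynamics: Intermediate Phase

We prove that
$$\|\Delta(t)\|\le C\eta\qquad\text{for }T\le t\le T_1:=T+\eta^{-1/5}.\tag{21}$$

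Let $G(t)=f_{\bar\theta(t)}-\bar f(t)$ be the sampling error, and let $G_\infty=f_{\theta^\infty}-f^*\in F$. The difference $G(t)-G_\infty$ is a sum of independent centered terms. By (17), its mean square is at most $C\eta^2e^{-c(t-T)}$. So, with probability $1-\delta$,
$$\int_T^\infty\|G(t)-G_\infty\|^2\,dt\le C\eta^2.\tag{22}$$

*Part 1: absorbing $G_\infty$.* We have $\|G_\infty\|\le C\eta$ and $\|QG_\infty\|\le Cm\eta$. Whether $m\ge\eta$ or $m<\eta$, Lemma 12(b) gives, for every $u$,
$$|\langle u,G_\infty\rangle|\le C\eta\left(\|\Pi_Vu\|+m\|\Pi_Fu\|\right)\le C\eta\left(\|J_\infty^\top u\|+\eta\|u\|\right).$$
Take $u=-(J_\infty J_\infty^\top+\eta^2I)^{-1}G_\infty$ and $\zeta=J_\infty^\top u$. Then
$$\|\zeta\|^2+\eta^2\|u\|^2=-\langle u,G_\infty\rangle,$$
so $\|\zeta\|+\eta\|u\|\le C\eta$. Since $J_\infty\zeta+G_\infty=-\eta^2u$, we obtain
$$\|\zeta\|\le C\eta,\qquad\|J_\infty\zeta+G_\infty\|\le C\eta^2.\tag{23}$$

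*Part 2: an energy estimate.* Let $X=\|\Delta-\zeta\|^2+\eta^2$, so that $\|\Delta\|+\|\zeta\|\le C\sqrt X$. By (16), $X(T)\le C\eta^2$. We work on the initial part of $[T,T_1]$ on which $X\le\eta$.

By (17) and Lemma 12(a), every Jacobian on the segment from $\bar\theta(t)$ to $\theta(t)$ is within
$$\chi=C\big(e^{-c(t-T)}+X^{1/10}\big)$$
of $J_\infty$. Hence $f_\theta-f_{\bar\theta}=J_\infty\Delta+O(\chi\sqrt X)$. With (23), this gives
$$J(\Delta-\zeta)=f_\theta-\bar f+\mathrm{err},\qquad \|\mathrm{err}\|\le\|G-G_\infty\|+C\chi\sqrt X+C\eta^2.$$
By (13) and (6),
$$\begin{aligned}\tfrac12\dot X&\le C\|b\|X-\langle r-\bar r,\,J(\Delta-\zeta)\rangle\\&\le C\|b\|X-\|r-\bar r\|^2+\|r-\bar r\|\,\|\mathrm{err}\|\\&\le C\|b\|X+\tfrac14\|\mathrm{err}\|^2.\end{aligned}$$
Using $\eta^2\le X\le\eta$, we get
$$\dot X\le C\big(e^{-c(t-T)}+\eta^{1/5}\big)X+C\|G-G_\infty\|^2.$$
The coefficient of $X$ has a bounded integral on $[T,T_1]$. Grönwall's inequality and (22) give $X\le C\eta^2$. For large $H$, the level $X=\eta$ is therefore never reached, and (21) follows.

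### B.5 Learning Dynamics: Late Phase

*Proof of Theorem 5, part 2.* For $t\ge T_1$, (17) gives $\|\bar\theta(t)-\theta^\infty\|\le\eta$. By (21), $d(T_1)\le C\eta$ and $\mathcal E(T_1)\le C\eta^2$. It remains to show that $d(t)\le C\eta$ for all $t\ge T_1$.

Write $f=f_\theta$. Since $f^*\in V$ and $r^*\perp F$, (8) gives
$$c\|f-f^*\|^2\le\langle\Pi_Vr,f-f^*\rangle+\langle r-r^*,Qf\rangle.$$
So, while $d\le c$, Lemma 12(b) and (6) yield
$$\|\Pi_Vr\|\le C\|\dot\theta\|,\qquad \|f-f^*\|\le C_2\big(\|\dot\theta\|+\|Qf\|\big).\tag{24}$$

In case (ii), $Q=0$. Then (9) with $\vartheta=1/2$ bounds the length by $C\eta$ up to any exit from $\{d\le c\}$. No exit occurs, and this case is proved.

In case (i), Lemma 11 gives
$$\Lambda:=\int_{T_1}^\infty\|\dot\theta\|\,dt\le C\eta^\omega.$$
Hence (24) holds for almost every $t\ge T_1$. We distinguish two ranges of $m$, separated by a large constant $C_0\ge1$.

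*Part 1: $m\ge C_0\eta$.* Let $T_2\ge T_1$ be the first time at which $\|f-f^*\|\le2C_2\|Qf\|$. Before $T_2$, (24) gives $\|\dot\theta\|\ge c\sqrt{\mathcal E}$. By (9), $d\le C\eta$ up to $T_2$. If $T_2=\infty$, we are done.

Otherwise, Lemma 12(d) gives $\sqrt{\mathcal E(T_2)}\le Cm\eta$. By (8), $\|\Pi_Fr\|\ge c\|f-f^*\|$. So Lemma 12(b) gives $\|\dot\theta\|\ge cm\sqrt{\mathcal E}$ while $d\le cm$. By (9), the further length is at most $C\eta$.

Thus $d\le C\eta$ up to any exit from $\{d\le cm\}$, with $C$ independent of $C_0$. Choosing $C_0>C/c$ excludes an exit.

*Part 2: $m<C_0\eta$.* Let $I$ be the set of neurons aligned at time $T_1$, and split $f=f_I+f_{I^c}$. Put $B(t)=\|\theta_{I^c}(t)\|^2$. By Lemma 12(c), $B(T_1)\le C\eta^2$.

First, the neurons in $I$ stay in their chambers. While $w_h\in K_\pm$, we have $\dot\theta_h=M(b_\pm)\theta_h$, where
$$b_\pm=-\langle r\,(1+\kappa s_{K_\pm})\,x\rangle,\qquad \|b_\pm\|\le C\|\Pi_Vr\|\le C\|\dot\theta\|.$$
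Hence $\|\theta_h(t)-\theta_h(T_1)\|\le(e^{C\Lambda}-1)\|\theta_h(T_1)\|$. For large $H$ this is less than $c_1\|\theta_h(T_1)\|$, so no such neuron reaches $\mathcal N$. Consequently, $f_I\in V$ and $\|Qf\|\le CB$ for all $t\ge T_1$.

Next, the other neurons stay small. By (4), (8) and (24),
$$\begin{aligned}\dot B=-4\langle r,f_{I^c}\rangle&=-4\langle r,f-f^*\rangle+4\langle\Pi_Vr,f_I-f^*\rangle\\&\le C\|\dot\theta\|\big(\|f-f^*\|+B\big)\\&\le C\|\dot\theta\|^2+C\|\dot\theta\|B.\end{aligned}$$
Since $\int_{T_1}^\infty\|\dot\theta\|^2\le\mathcal E(T_1)\le C\eta^2$, Grönwall's inequality gives $B\le C\eta^2$ for all $t\ge T_1$.

Finally, we bound $U(t)=\theta_I(t)-\theta_I(T_1)$. Let $U_*=\sup_{t\ge T_1}\|U(t)\|$, which is at most $\Lambda$. Let $J_I(t)$ be the block of the Jacobian belonging to $I$, and let $A=J_I(T_1)$. The activation patterns in $I$ are fixed, so $J_I(t)$ has its range in $V$ and $\|J_I(t)-A\|\le CU_*$. The complementary block has norm at most $C\eta$. So Lemma 12(b) gives $\|A^\top u\|\ge c\|u\|$ for $u\in V$.

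Take $u=-\int_{T_1}^t\Pi_Vr\,dt'\in V$. Integrating the flow and using (24),
$$U(t)=A^\top u+O(\Lambda U_*).$$
Also $\|f_I-f^*\|\le\|f-f^*\|+CB\le C\eta$ at all times after $T_1$. Therefore
$$AU(t)=f_I(t)-f_I(T_1)+O(U_*^2)=O(\eta+\Lambda U_*).$$
Combining the last two displays,
$$\|A^\top u\|^2=\langle u,AA^\top u\rangle\le C\|A^\top u\|(\eta+\Lambda U_*).$$
It follows that $U_*\le C(\eta+\Lambda U_*)$. Since $C\Lambda\le1/2$ for large $H$, we get $U_*\le C\eta$. Together with the bound on $B$, this gives $d\le C\eta$. ∎

### B.6 Lower Bounds

We use the Berry–Esseen theorem. For independent centered $X_h$, the distribution function of the standardized sum is within $C\sum_h\mathbb E|X_h|^3/(\sum_h\mathbb EX_h^2)^{3/2}$ of the standard normal one.

*Proof of Theorem 6.* Let $g_\theta(x)=\kappa\sum_ha_h|w_h^\top x|$ be the even part of $f_\theta$, with $\kappa>0$.

*Part 1: outputs.* Since $f^{\rm lin}_t$ is odd, the output error at one of $\pm x_\mu$ is at least $|g_{\theta(t)}(x_\mu)|$.

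Let $c_3>0$ be smaller than the lower bound on $q(T)$ in Lemma 10. Let $t_1\le T$ be the first time at which $q\ge c_3$. The inputs span $\mathbb R^D$, so some $x=x_\mu$ has $|p(t_1)^\top x|\ge c\|p(t_1)\|$.

For $(w,a)\sim\mathcal N(0,S(t_1))$, the variable $a|w^\top x|$ is symmetric. Its variance is at least $\operatorname{Var}(a)\operatorname{Var}(w^\top x)\ge cq^4$, and its third absolute moment is at most $Cq^6$. By Berry–Esseen, with probability $1-\delta$,
$$|g_{\bar\theta(t_1)}(x)|\ge c\,c_3^2\,\eta.$$

Either $t_1=0$ and $\Delta(t_1)=0$, or $q(t_1)=c_3$. In both cases, (4) and (16) give
$$|g_{\theta(t_1)}(x)-g_{\bar\theta(t_1)}(x)|\le Cc_3^4\,\eta.$$
Here $c$ and $C$ do not depend on $c_3$. Taking $c_3$ small proves the output bound.

*Part 2: weights.* Let $\tilde\theta=W^{\rm lin}(\infty)$, with neurons $(\tilde w_h,\tilde a_h)$. Changing the sign of an initial neuron of the linear network changes the sign of that neuron at all times, and changes nothing else.

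The following event is invariant under these sign changes, and by Theorem 5 it has probability at least $1-\delta$:

- $\tilde\theta$ exists, $\|\tilde\theta\|\le C$, and $\sum_h\tilde a_h\tilde w_h=v^*$;
- $H^{-1}\sum_hz_hz_h^\top\succeq I/2$ and $\max_h\|z_h\|^2\le C\ln H$.

All neurons of the linear network obey the same linear equation. So $\tilde\theta_h=\eta Az_h$ for a common matrix $A$, and $\|A\|\le C$ on this event.

Choose a training input $x$ with $v^{*\top}x\ne0$, and let $k_h=|\tilde a_h\tilde w_h^\top x|$. Then $\max_hk_h\le C(\ln H)/H$. By Cauchy–Schwarz, $\sum_hk_h^2\ge(v^{*\top}x)^2/H$.

Given the initial neurons up to sign, $g_{\tilde\theta}(x)=\kappa\sum_h\pm k_h$ with independent uniform signs. The Berry–Esseen error is $O(\eta\ln H)$. So $|g_{\tilde\theta}(x)|\ge c\eta$ with probability at least $1-2\delta$.

On the other hand, $g_{\theta(\infty)}(x)=0$ by Theorem 5. The Lipschitz bound in (4) gives $\|\theta(\infty)-\tilde\theta\|\ge c\eta$, and so $E_W\ge c\eta$. ∎

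### B.7 Effect of Initialization

*Proof of Corollary 8.* For $w_{\rm init}\le1$, apply Theorems 5 and 6 together with $\|W^{\rm lin}\|\le C$.

For $w_{\rm init}>1$, the weights $\theta(t/w_{\rm init}^2)/w_{\rm init}$ follow gradient flow with $\varepsilon=1$ and labels $y/w_{\rm init}^2$. We check that the proof of case (ii) is uniform over these labels.

In Lemma 10 we may take $T=0$, since $q\ge1$. The remaining bounds there need only $\Sigma$ and an upper bound on $\|\beta\|$. The constants in (8) are absolute for square loss. Case (ii) of Lemma 12 needs only upper bounds on $p$ and $q$. Appendices B.1 and B.4, and case (ii) of Appendix B.5, use nothing further about the labels.

Hence $E_W+E_f\le C\eta$, and both quantities are invariant under the rescaling. Since $\|W^{\rm lin}\|\le Cw_{\rm init}$, the output difference is at most $Cw_{\rm init}^2\eta$. Part 1 of Appendix B.6, applied at $t_1=0$, gives the matching lower bound. ∎

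## C Two-Layer Networks on Linearly Separable Datasets

*Proof of Theorem 9.* Let $\gamma_*\hat u$, with $\|\hat u\|=1$ and $\gamma_*>0$, be the point of smallest norm in the convex hull of the $y_\mu x_\mu$. Then $\min_\mu y_\mu\hat u^\top x_\mu=\gamma_*$.

Let $\phi(z)=\ln(1+e^{-z})$. For any output $f$, define the smoothed margin and the mean slope by
$$\Gamma=\phi^{-1}(P\mathcal L),\qquad \rho=\langle|\phi'(yf)|\rangle.$$
We have $\Gamma\le\min_\mu y_\mu f(x_\mu)$. The ratio $|\phi'|/\phi=(1-e^{-\phi})/\phi$ is at most $1$ and increases with $z$. Therefore, along any of our flows,
$$|\phi'(\Gamma)|\le P\rho\le\phi(\Gamma),\qquad \dot\Gamma=\frac{P|\dot{\mathcal L}|}{|\phi'(\Gamma)|}\ge\frac{|\dot{\mathcal L}|}\rho.\tag{25}$$

*Part 1: both networks reach a nearly optimal margin.* Along (2), $\|b\|\ge b^\top\hat u\ge\gamma_*\rho$. By (11) and (25),
$$\dot\Gamma\ge\gamma_*\,\frac{q^2\|b\|^2+\dot q^2}{\|b\|}\ge2\gamma_*q\dot q.$$
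Thus $\Gamma\ge\gamma_*q^2-C$, and so $\Gamma\ge\frac{\gamma_*}2\operatorname{Tr}S-C$.

Also $\rho\ge(1-e^{-PR})/P\ge cR$. Hence $\dot R\le-cR^2$ after $T$, and $\Gamma(T+\tau)\to\infty$ as $\tau\to\infty$, uniformly in $\varepsilon$.

Fix $\lambda\in(0,1/2)$, and then a large $\tau$. By (14) and (15), the relative output error on $[0,T+\tau]$ is at most $C_\tau\eta$. By (12), for large $H$ both networks satisfy
$$\Gamma\ge1/\lambda,\qquad \Gamma\ge(1-\lambda)\,\gamma_*\|\theta\|^2/2\tag{26}$$
at time $T+\tau$. Their values of $\Gamma$ at that time differ by at most $1$. The constants below do not depend on $\lambda$ or $\tau$.

*Part 2: (26) persists.* By (4),
$$\tfrac d{dt}\|\theta\|^2=4\langle|\phi'(yf)|\,yf\rangle\ge4\rho\Gamma.$$
So (25) gives
$$\dot\Gamma\ge\frac{\|\dot\theta\|^2}\rho\ge\frac{(\frac d{dt}\|\theta\|^2)^2}{4\rho\|\theta\|^2}\ge\Gamma\,\frac{\frac d{dt}\|\theta\|^2}{\|\theta\|^2}.$$
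Thus both $\Gamma$ and $\Gamma/\|\theta\|^2$ are nondecreasing.

*Part 3: (26) determines the output.* Let $v_\theta=\sum_ha_hw_h$. Averaging the margins of paired samples gives $\Gamma\le y_\mu v_\theta^\top x_\mu$ for every $\mu$. Hence
$$\Gamma\le\gamma_*v_\theta^\top\hat u\le\gamma_*\|\theta\|^2/2.$$
With (26), this gives
$$\sum_h\|w_h-a_h\hat u\|^2=\|\theta\|^2-2v_\theta^\top\hat u\le\lambda\|\theta\|^2.$$
In particular, $\sum_ha_h^2=\Gamma/\gamma_*+O(\sqrt\lambda\,\Gamma)$. Replacing $w_h$ by $a_h\hat u$ in (1), we get
$$f_\theta(x)=\frac\Gamma{\gamma_*}\hat u^\top x+\Big(\kappa\sum_ha_h|a_h|\Big)|\hat u^\top x|+O\big(\sqrt\lambda\,\Gamma\|x\|\big).$$
Take a pair of samples with $y\hat u^\top x=\gamma_*$. Both of their margins are at least $\Gamma$, so the coefficient of $|\hat u^\top x|$ is $O(\sqrt\lambda\,\Gamma)$. Therefore
$$f_\theta(x)=\frac\Gamma{\gamma_*}\hat u^\top x+O\big(\sqrt\lambda\,\Gamma\|x\|\big).\tag{27}$$

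*Part 4: the two margins stay close.* We have $\|\theta\|^2\asymp\Gamma$ and $\rho\asymp e^{-\Gamma}$. We also have $2\rho\Gamma/\|\theta\|\le\|\dot\theta\|\le C\rho\|\theta\|$. By (25), $\dot\Gamma\asymp\Gamma e^{-\Gamma}$, and so $\frac d{dt}(e^\Gamma/\Gamma)\asymp1$.

The values of $e^\Gamma/\Gamma$ for the two networks are comparable at time $T+\tau$, and therefore at all later times. Since $\Gamma\ge2$, the two margins differ by at most $C\le C\lambda\Gamma$.

Applying (27) to both networks gives $E_f\le C\sqrt\lambda+C_\tau\eta$. Choose $\lambda$ small and then $H$ large. ∎
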